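# Optimal Rates of Deconvolution at an Individual Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ copies of $Y=X+\varepsilon$, where the law of $\varepsilon$ is known and the density $f$ of $X$ lies in a Hölder class of order $k$. Fan's rates for estimating $f^{(l)}(x_0)$ describe the worst density in the class. We study the rate at an individual density, measured by the shortest expected length there of a confidence interval that is valid over the whole class.

For ordinary smooth errors of order $\beta>1/2$, one interval has expected length $O(\min\{h_n,\lambda_n(f)^{1/(k+1)}\}^{k-l})$ at every $f$, with no logarithmic factor. Here $h_n=n^{-1/(2k+2\beta+1)}$, and $\lambda_n(f)$ is a regularized Christoffel function of $f$ at $x_0$. This bound ranges from Fan's rate down to $n^{-(k-l)/(2k+2)}$, which is free of $\beta$. A matching lower bound holds at each interior density of the class that satisfies a condition on the density $f_Y$ of $Y$. The condition always holds for double exponential errors, and holds for gamma errors when $f_Y(x_0)>0$. For $\beta<1/2$ it forces Fan's rate. At $\beta=1/2,5/2,9/2,\dots$ our bounds differ by $\sqrt{\log n}$.

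For supersmooth errors with a fractional moment, we find the exact order at interior densities satisfying a doubling condition.

*KEY WORDS:* Deconvolution; local modulus of continuity; confidence intervals; Christoffel function; nonnegativity; optimal rates of convergence.

**Abbreviated title**: Individual rates of deconvolution

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of

$$Y=X+\varepsilon. \tag{1.1}$$

The error $\varepsilon$ is independent of $X$ and has known distribution $G$, with characteristic function $\phi_\varepsilon$. If $X$ has density $f$, then $Y$ has density $f_Y=f*G$. Fix an integer $m\ge0$ and $0\le\alpha\le1$, and put $k=m+\alpha$ and

$$[f]=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^\alpha},\qquad \mathcal C=\{\text{densities } f:\ [f]\le B,\ f\le M\}. \tag{1.2}$$

Let $\mathcal C'$ be the same class with constants $B/2$ and $M/2$. We call its members *interior* densities. The target is $T(f)=f^{(l)}(x_0)$ for an integer $0\le l<k$, and we take $x_0=0$.

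Fan (1988, 1991), extending Carroll and Hall (1988), proved under regularity conditions on $G$ that the minimax rate over $\mathcal C$ is $h_n^{k-l}$. Here

$$h_n=(\log n)^{-1/\beta}\qquad\text{or}\qquad h_n=n^{-1/(2k+2\beta+1)}, \tag{1.3}$$

according as $|\phi_\varepsilon|$ decays like $\exp(-c|t|^\beta)$ (supersmooth errors) or like $|t|^{-\beta}$ (ordinary smooth errors). Later work gave sharp constants (Butucea and Tsybakov, 2008), adaptation to smoothness (Butucea and Comte, 2009) and confidence bands (Lounici and Nickl, 2011). It also allowed $\phi_\varepsilon$ to have zeros (Belomestny and Goldenshluger, 2021; Goldenshluger and Kim, 2021). The optimality statements in these papers concern the worst member of a class.

We ask for the rate at the density that actually generated the data. Fix $0<\tau<1/2$. Call an interval $\hat I$ *honest* if $P_g\{T(g)\in\hat I\}\ge1-\tau$ for all $g\in\mathcal C$. Following Cai, Low and Xia (2013), put

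$$L_n(f)=\inf\{E_f|\hat I|:\ \hat I\text{ honest}\}. \tag{1.4}$$

The intervals in this infimum may be tailored to $f$.

Our main result evaluates (1.4) for ordinary smooth errors. For $\beta>1/2$, let $N$ be the largest integer with $2N<\beta-1/2$, and define

$$\lambda_n(f)=\inf_{0<r\le1}\ \ \min_{\deg p\le N,\ p(0)=1}\ \int_{-r}^{r}p^2(x)\Big\{f(x)+\frac1{\sqrt{nr^{2\beta+1}}}\Big\}\,dx, \tag{1.5}$$

$$\delta_n(f)=\min\{h_n,\ \lambda_n(f)^{1/(k+1)}\}. \tag{1.6}$$

The minimum is over real polynomials. For $\beta\le1/2$ put $\delta_n(f)=h_n$. We show that

$$L_n(f)\asymp\delta_n(f)^{k-l},$$

and that one interval attains this order without knowledge of $f$. The upper bound holds on all of $\mathcal C$. The lower bound holds at interior densities satisfying condition G2) of Section 3, and loses $\sqrt{\log n}$ when $\beta\in\{1/2,5/2,\dots\}$. Fan's rate is the largest value of the formula. For instance, take double exponential errors, $k=2$ and $l=0$. The rate is $n^{-2/9}$ if $f(0)>0$, $n^{-10/39}$ at a zero of order four, and $n^{-1/3}$ if $f$ vanishes near $0$.

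The closest earlier results concern low densities. For direct observations and $k\le2$, Patschkowski and Rohde (2016) obtained rates that depend on $f(x_0)$, attained up to logarithms. Ray and Schmidt-Hieber (2016) treated higher smoothness under a flatness condition, and inverse problems, with rates that depend on the value of the blurred function. Those gains come from a small variance. Ours occurs even when $f_Y(x_0)$ is bounded away from zero, and needs no flatness condition. It comes from nonnegativity, whose power in deterministic inversion was shown by Donoho, Johnstone, Hoch and Stern (1992). It contrasts with the result of Low (1997), by which honest intervals cannot profit from extra smoothness.

The inner minimum in (1.5) is a Christoffel function. Its use to bound the mass at a point is classical (Akhiezer, 1965), and other regularized versions appear in Pauwels, Bach and Vert (2018). To our knowledge, formula (1.6), its lower bound, and its attainment without logarithms are new.

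Section 2 constructs the procedures, and Section 3 gives the lower bounds. Section 4 discusses the limits of the results, and Section 5 contains the proofs.

## 2. Kernel estimators and confidence intervals

Write $\hat u(t)=\int e^{-itx}u(x)\,dx$. Fix an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$, and let $K$ be the kernel with $\hat K=\chi$. Unless we say otherwise, constants $c,C,n_0$ do not depend on $f$ or $n$.

We begin with supersmooth errors, for which a classical construction suffices (Donoho, 1988; Ignatiadis and Wager, 2022). Let $S_n$ consist of those $g\in\mathcal C$ for which the distribution function of $g_Y$ is at uniform distance less than $n^{-1/3}$ from the empirical one. Let $\hat I_1$ be the smallest closed interval containing $T(S_n)$, or $\{0\}$ if $S_n$ is empty. We use the following conditions.

E1) $E|\varepsilon|^a<\infty$ for some $0<a\le1$.

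E2) $|\phi_\varepsilon(t)|\ge c\exp(-c'|t|^\beta)$ for all $t$, where $\beta>0$.

E3) With $F(x,r)=\int_{x-r}^{x+r}f$, there are $q,\kappa>0$ such that, for all $x$ and $0<r\le1$,

$$\kappa^{-1}(1+|x|/r)^{-q}F(0,r)\le F(x,r)\le\kappa(1+|x|/r)^{q}F(0,r).$$

With $h_n=(\log n)^{-1/\beta}$, put $\delta_n^*(f)=\min\{h_n,F(0,h_n)^{1/(k+1)}\}$.

**Theorem 1**: The interval $\hat I_1$ is honest for $n\ge n_0$.

(i) Under E1) alone, there is $\gamma>0$ such that $E_f|\hat I_1|\le C\,L_{\lfloor n^\gamma\rfloor}(f)$ for all $f\in\mathcal C'$ and $n\ge n_0$.

(ii) Under E2), $E_f|\hat I_1|\le Ch_n^{k-l}$ for all $f\in\mathcal C$ and $n\ge n_0$. If $f$ also satisfies E3), then $E_f|\hat I_1|=O(\delta_n^*(f)^{k-l})$.

**Remark 1**: By (i), $\hat I_1$ is rate optimal at every interior $f$ for which $L_n(f)$ has the order of a power of $\log n$.

For ordinary smooth errors, replacing $n$ by $n^\gamma$ would change the rate, so we need a finer construction. Assume

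G1) $|\phi_\varepsilon(t)|\ge c(1+|t|)^{-\beta}$ for all $t$, where $\beta\ge0$.

Take the second bandwidth in (1.3), and put

$$b=\beta-\tfrac12,\qquad \sigma_r=n^{-1/2}r^{-b},\qquad\text{so that}\quad\sigma_{h_n}=h_n^{k+1}.$$

Let $\hat\phi_n$ be the empirical characteristic function. For a real Schwartz function $\varphi$,

$$\hat S(\varphi,r)=\frac1{2\pi}\int r\hat\varphi(rt)\,\frac{\hat\phi_n(t)}{\phi_\varepsilon(t)}\,dt \tag{2.1}$$

is unbiased for $\int\varphi(x/r)f(x)\,dx$. The kernel estimator of Stefanski and Carroll (1990) and Fan (1991) is $\tilde T=(-1)^lh_n^{-l-1}\hat S(K^{(l)},h_n)$.

Let $\beta>1/2$, and let $\mathcal R$ be the set of numbers $2^{-j}$ in $[h_n,1]$. For $r\in\mathcal R$, form the matrix

$$\hat\Gamma_r=\sigma_r^{-1}\big(\hat S(x^{i+j}\chi,r)\big)_{0\le i,j\le N}.$$

Let $A_r$ be this matrix with its negative eigenvalues replaced by zero. Define

$$\hat\Lambda=\min_{r\in\mathcal R}\ \min_{a_0=1}\ \sigma_r\,a^{\top}(A_r+\mathrm{Id})\,a,\qquad \hat\delta=\min\{h_n,\hat\Lambda^{1/(k+1)}\},\qquad \hat T=\tilde T\,1\{\hat\delta=h_n\}. \tag{2.2}$$

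The inner minimum, over $a=(a_0,\dots,a_N)$, equals $\sigma_r/[(A_r+\mathrm{Id})^{-1}]_{00}$. For $\beta\le1/2$, put $\hat\delta=h_n$ and $\hat T=\tilde T$.

**Theorem 2**: Under G1), there is $C_\tau$ such that $\hat I_2=[\hat T-C_\tau\hat\delta^{k-l},\ \hat T+C_\tau\hat\delta^{k-l}]$ is honest for all $n\ge3$. Moreover, for every $f\in\mathcal C$,

$$E_f|\hat I_2|\le C\delta_n(f)^{k-l},\qquad E_f(\hat T-T(f))^2\le C\delta_n(f)^{2(k-l)}. \tag{2.3}$$

**Remark 2**: Let $\beta>1/2$. If $f(x)\asymp|x|^\nu$ near $0$, then $\lambda_n(f)\asymp\inf_r(r^{\nu+1}+\sigma_r)$. Hence $\delta_n(f)^{k-l}$ has Fan's order for $\nu\le k$, and has order

$$n^{-\frac{k-l}{k+1}\cdot\frac{\nu+1}{2\nu+2\beta+1}}\qquad\text{for }\nu>k.$$

If $f$ vanishes near $0$, the order is $n^{-(k-l)/(2k+2)}$, however large $\beta$ is.

**Remark 3**: For $\beta\le5/2$ we have $N=0$, and only the masses $F(0,r)$ matter. For larger $\beta$ the polynomials are needed. Suppose that on $[-1,1]$, $f$ is one bump of width $w$ and height of order $w^k$, centred at $s=n^{-\epsilon}$. Take $\epsilon$ small and $w^{k+1}=\sigma_s$. Constant polynomials give order $n^{-1/2}s^{-b}$ in (1.5). The choice $p=1-x/s$, $r=1$ gives $O(n^{-1/2}s^{-2})$, which is smaller by a power of $n$.

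## 3. Lower bounds

Define the local Hellinger modulus

$$\omega_n(f)=\sup\Big\{|T(g)-T(f)|:\ g\in\mathcal C,\ \int(\sqrt{g_Y}-\sqrt{f_Y})^2\le\frac1n\Big\}. \tag{3.1}$$

The following reduction is standard (Low, 1997; Cai, Low and Xia, 2013). Graham and Rotnitzky (2026) use such a modulus for other ill-posed functionals.

**Theorem 3**: For every $f\in\mathcal C$ we have $L_n(f)\ge c\,\omega_n(f)$. There is also $g\in\mathcal C$ such that every estimator has mean squared error at least $c\,\omega_n(f)^2$ at $f$ or at $g$.

Before stating the bounds on $\omega_n(f)$, we explain informally where (1.5) comes from. Changing $T$ by $h^{k-l}$ takes a bump of width $h$ and mass $h^{k+1}$. Fan hides such a bump by making it oscillate, but this needs enough of $f$ near $0$ to absorb the negative part. Otherwise mass must be borrowed from farther away. A nonnegative $g$ carrying the bump has $\int_{-r}^rp^2g\gtrsim h^{k+1}$ whenever $p(0)=1$ and $r\ge h$. A smoothed version of this integral can be estimated with an error given by the second term of (1.5). So a bump much heavier than $\lambda_n(f)$ is detected.

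The substance of the lower bound is the converse: no other statistic does better. We prove it by convex duality, in the spirit of Donoho (1994). If the bump cannot be hidden, some test function detects it. We then turn that function into a squared polynomial on a single interval.

**Theorem 4**: Assume E1), and that $|\phi_\varepsilon(t)|\le C\exp(-c''|t|^\beta)$ with $c'',\beta>0$. If $f\in\mathcal C'$ satisfies E3), then $\liminf_n\omega_n(f)/\delta_n^*(f)^{k-l}>0$.

**Remark 4**: If E2) also holds, then $L_n(f)\asymp\delta_n^*(f)^{k-l}$. Condition E3) holds when $f\asymp|x|^\nu$ near $0$, $f$ is positive elsewhere, and its tails are bounded below by a power of $|x|$. The rate is then $(\log n)^{-\frac{k-l}{\beta}\max\{1,\frac{\nu+1}{k+1}\}}$. The case $\nu=0$ gives Fan's rate.

For ordinary smooth errors, write $\|u\|_{(s)}^2=(2\pi)^{-1}\int|\hat u(t)|^2(1+t^2)^s\,dt$. We need the following condition on the pair $(f,G)$.

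G2) There are $0<r_0\le1$ and $\kappa$ such that, for all $u\in C_c^\infty(-r_0,r_0)$,

$$\int(u*G)^2/f_Y\le\kappa\|u\|_{(-\beta)}^2\qquad(\text{with }0/0=0).$$

Put $\ell_n=\sqrt{\log n}$ if $\beta\in\{1/2,5/2,9/2,\dots\}$, and $\ell_n=1$ otherwise.

**Theorem 5**: Let $\beta\ge0$, and let $f\in\mathcal C'$ satisfy G2). Then

$$\omega_n(f)\ge c\,\delta_n(f)^{k-l}/\ell_n\qquad(n\ge n_0). \tag{3.2}$$

The constants depend on $f$ only through $r_0$ and $\kappa$, so $f$ may vary with $n$. In particular, if G1) holds and $\ell_n=1$, then

$$E_f|\hat I_2|\asymp L_n(f)\asymp\omega_n(f)\asymp\delta_n(f)^{k-l}. \tag{3.3}$$

**Theorem 6**: Let $f\in\mathcal C$. Condition G2) holds in each of the following cases.

(i) The error is double exponential, with $\beta=2$.

(ii) The error is gamma with shape $\beta$, and $f_Y(0)>0$.

(iii) $\phi_\varepsilon$ is continuously differentiable for large $|t|$, with $|\phi_\varepsilon|+|\phi_\varepsilon'|=O(|t|^{-\beta})$, and $f_Y\ge c\,f_0*G$ for some $c>0$, where $f_0(x)=(1+x^2)^{-1}$.

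**Remark 5**: If $E\varepsilon^2<\infty$, the last requirement in (iii) holds whenever $f_Y>0$ everywhere and $\liminf_{|x|\to\infty}x^2f(x)>0$. It holds for every $G$ when $f$ is a Cauchy density. That choice in Theorems 3 and 5 recovers Fan's lower rate when $\ell_n=1$.

## 4. Discussion

Fan (1988, Section 4) proposed separating the difficulty due to the functional from that due to the convolution. Formula (1.6) does this at an individual density. The quantity $\lambda_n(f)$ measures how much mass can hide at the origin, and involves neither $k$ nor $l$. The exponent $(k-l)/(k+1)$ converts mass into error, and does not involve $G$.

A point estimator can always be made superefficient at one density. This is why we state the main result for honest intervals: the lower bound then applies at $f$ itself.

Several questions remain open here.

- We do not close the gap $\sqrt{\log n}$ at $\beta=1/2,5/2,\dots$.
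- The constant in (3.2) depends on G2). We therefore do not capture the further gain when $f_Y(0)$ is small, nor the case of gamma errors with $f_Y(0)=0$.
- For supersmooth errors the explicit formula needs E3), which excludes light tails and gaps in the support. At such densities our only optimality statement is Theorem 1(i).

The parameters $k$, $B$ and $M$ are taken as known throughout.

## 5. Proofs

Write $\|u\|_I=\sup_I|u|$. All polynomials below have bounded degree. For intervals $J\subset I$ we use Markov's inequality $|I|\,\|Q'\|_I\le C\|Q\|_I$ and the bound

$$\|Q\|_I\le C(|I|/|J|)^{\deg Q}\|Q\|_J. \tag{5.1}$$

Markov's inequality gives the following fact.

(P) Every interval $I$ contains an interval $J$ with $|J|\ge c|I|$ and $0\notin\operatorname{int}J$, on which $|Q|\ge\|Q\|_I/2$.

Fix $\psi\in C_c^\infty(-1/2,1/2)$ with $0\le\psi\le1$, $[\psi]\le1/2$ and $\psi^{(l)}(0)\ne0$. For an interval $J$ with centre $x_J$, put $\psi_J(x)=|J|^k\psi((x-x_J)/|J|)$. Write $\psi_h$ when $J=[-h/2,h/2]$. A finite signed sum of such bumps with disjoint supports has $[\,\cdot\,]\le1$.

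**Lemma 5.1**: Let $f\in\mathcal C$, let $I$ be a compact interval, and let $Q\ne0$ be a real polynomial. Put $C_0=8\max(B,1)$.

(a) For $j\le m$, $|I|^j\|f^{(j)}\|_I\le C(\|f\|_I+|I|^k)$.

(b) If $\|f\|_I\ge C_0|I|^k$, there is an interval $J\subset I$ with $|J|\ge c|I|$ and $0\notin\operatorname{int}J$, on which $f\ge\|f\|_I/4$ and $|Q|\ge c\|Q\|_I$.

(c) $\|f\|_I\le C_0|I|^k+C(|I|\,\|Q\|_I)^{-1}\int_I|Q|f$.

(d) There is $v\in C_c^\infty(\operatorname{int}I\setminus\{0\})$ with $|v|\le f$, $[v]\le1$, $Qv\le0$ and

$$\int|Qv|\ge c\int_I|Q|\min(f,|I|^k).$$

**Proof:** Let $P$ be the Taylor polynomial of $f$ of degree $m$ at a point of $I$. Then $|f^{(j)}-P^{(j)}|\le B|I|^{k-j}$ on $I$, and Markov's inequality gives (a).

In (b) we have $|f-P|\le\|f\|_I/8$. Applying (P) to $P$ gives a subinterval on which $f\ge\|f\|_I/4$. Apply (P) to $Q$ on that subinterval and use (5.1). Part (c) follows from (b).

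For (d), take each $x\in I$ with $f(x)>0$, and choose an interval $I_x\subset I$ containing $x$ with $C_0|I_x|^k=\min(f(x),|I|^k)$. By Vitali's covering lemma there is a countable disjoint subfamily $\{I_j\}$ such that every $I_x$ meets some $I_j$ with $|I_x|\le2|I_j|$. Then $x$ lies in the concentric dilate $5I_j$, and $\min(f(x),|I|^k)\le C|I_j|^k$. By (5.1),

$$\int_I|Q|\min(f,|I|^k)\le C\sum_j|I_j|^{k+1}\|Q\|_{I_j}<\infty.$$

Keep finitely many terms that carry half of this sum. Part (b) gives $J_j\subset I_j$ on which $f\ge|I_j|^k$ and $|Q|\ge c\|Q\|_{I_j}$. Take $v=-\sum_j\operatorname{sign}(Q|_{J_j})\psi_{J_j}$. ∎

By (a), all derivatives of order at most $m$ are uniformly bounded on $\mathcal C$.

**Lemma 5.2**: Let $f\in\mathcal C'$. Let $u$ be integrable, with $u\ge-f$, $[u]+\|u\|_\infty\le C_1$ and

$$\min\Big\{\|u*G\|_1,\ \int(u*G)^2/f_Y\Big\}\le C_1/n.$$

Then $|T(u)|\le C(\omega_n(f)+|\int u|)$, with $C$ depending on $C_1$.

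**Proof:** Choose $0<\theta\le1$ with $\theta C_1\le\min(B/4,M/4,1/100)$. Put $Z=1+\theta\int u$. Both quantities in the minimum bound $\int(\sqrt{f_Y+u*G}-\sqrt{f_Y})^2$. By convexity,

$$\|\sqrt{f_Y+\theta u*G}-\sqrt{f_Y}\|_2\le0.1\,n^{-1/2}.$$

The triangle inequality gives $|\sqrt Z-1|\le0.1\,n^{-1/2}$. Hence $g=(f+\theta u)/Z$ lies in $\mathcal C$, and $\|\sqrt{g_Y}-\sqrt{f_Y}\|_2\le0.2\,n^{-1/2}$. Finally, $\theta T(u)=Z\{T(g)-T(f)\}+\theta T(f)\int u$. ∎

### Proof of Theorem 1

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $P_f(f\notin S_n)\le2\exp(-2n^{1/3})$. This proves honesty. Since $|\hat I_1|\le C$, that event is negligible in all the bounds below.

Suppose that $f,g\in S_n$, and put $\Delta=(g-f)*G$. The integral of $\Delta$ over any interval is at most $4n^{-1/3}$ in absolute value. Also $\Delta$ is uniformly Hölder of order $k'=\min(k,1)$, and $\|\Delta\|_1\le2$. With $\gamma_0=k'/(6k'+6)$, it follows that

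$$\|\Delta\|_\infty\le Cn^{-2\gamma_0},\qquad\|\Delta\|_2\le Cn^{-\gamma_0}. \tag{5.2}$$

(i) Let $L=n^{\gamma_0}$ and $u=(g-f)\chi(\cdot/L)$. Then $u\ge-f$, $[u]+\|u\|_\infty\le C$ and $T(u)=T(g)-T(f)$. Comparing $u*G$ with $\chi(\cdot/L)\Delta$ gives

$$\Big|\int u\Big|\le\|u*G\|_1\le2L\|\Delta\|_\infty+2E\min(1,C|\varepsilon|/L)\le Cn^{-a\gamma_0}.$$

Apply Lemma 5.2 with sample size $n'=\lfloor n^{a\gamma_0}\rfloor$. This gives $|T(g)-T(f)|\le C(\omega_{n'}(f)+1/n')$.

Fix two members of $\mathcal C$ with different values of $T$. Mixing $f$ with either of them, with weight $1/(2n')$, shows that $\omega_{n'}(f)\ge c/n'$. Theorem 3, proved independently below, completes the argument.

(ii) Let $h=Ah_n$, with $A\ge1$ so large that $1/|\phi_\varepsilon|\le Cn^{\gamma_0/2}$ on $[-1/h,1/h]$. Let $\varphi$ be a fixed Schwartz function with spectrum in $[-1,1]$. Plancherel's identity and (5.2) give

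$$\Big|\int\varphi(x/h)(g-f)(x)\,dx\Big|\le Cn^{-\gamma_0/2}. \tag{5.3}$$

All moments of $K$ of positive order vanish. Taylor's formula therefore gives, for all $g\in\mathcal C$ and $h>0$,

$$\Big|(-1)^lh^{-l-1}\int K^{(l)}(x/h)g(x)\,dx-T(g)\Big|\le Ch^{k-l}. \tag{5.4}$$

Hence $|T(g)-T(f)|\le Ch_n^{k-l}$.

Now assume E3). It remains to treat the case $\delta=\delta_n^*(f)<h_n$. By E3), $F(0,h_n)\ge ch_n^{q+1}$, with $c$ depending on $f$. Take $\varphi=CK^2(\cdot/2)$, with $C$ such that $\varphi\ge1$ on $[-1,1]$. By (5.3), E3) and the rapid decay of $\varphi$,

$$\int_{-h_n}^{h_n}g\le\int\varphi(x/h)f(x)\,dx+Cn^{-\gamma_0/2}\le CF(0,h_n)=C\delta^{k+1}.$$

Lemma 5.1(c) and (a) on $[-\delta,\delta]$ give $|T(g)|\le C\delta^{k-l}$ for every $g\in S_n$. ∎

**Lemma 5.3**: Let $\Gamma$ and $A$ be positive semidefinite matrices with $\|A-\Gamma\|\le z$. Let $t$ be the smallest eigenvalue of $\Gamma$ that exceeds $1$, with $t=\infty$ if there is none. Then

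$$\Gamma+\mathrm{Id}\le(4+2z^2/t)(A+\mathrm{Id}).$$

**Proof:** Given $x$, let $y$ be its projection on the eigenspaces of $\Gamma$ with eigenvalues above $1$. Put $s^2=y^\top\Gamma y=y^\top\Gamma x$, so that $|y|\le s/\sqrt t$. The Cauchy–Schwarz inequality for $A$ gives

$$s^2\le y^\top Ax+z|y||x|\le s\big\{(1+z/t)^{1/2}(x^\top Ax)^{1/2}+zt^{-1/2}|x|\big\}.$$

Thus $s^2\le(1+z/t+z^2/t)\,x^\top(A+\mathrm{Id})x$. Now use $x^\top(\Gamma+\mathrm{Id})x\le s^2+2|x|^2$ and $z/t\le1+z^2/t$. ∎

### Proof of Theorem 2

The statistic (2.1) is an average of terms $\xi(Y_i)$. By G1), $\|\xi\|_\infty\le Cr^{-\beta}$ and $\|\xi\|_2^2\le Cr^{1-2\beta}$. Since $f_Y\le M$, for $1/n\le r\le1$ we get

$$E(\hat S-E\hat S)^4\le C(n^{-2}r^{2-4\beta}+n^{-3}r^{1-4\beta})\le C\sigma_r^4. \tag{5.5}$$

Together with (5.4), this shows that $U=|\tilde T-T(f)|/h_n^{k-l}$ satisfies $EU^4\le C$. That settles the case $\beta\le1/2$.

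Let $\beta>1/2$. Put $\Gamma_r=E\hat\Gamma_r$, which is positive semidefinite, and $z_r=\|A_r-\Gamma_r\|$. The matrix $A_r$ is the projection of $\hat\Gamma_r$ on the positive semidefinite cone in the Frobenius norm. So (5.5) gives $Ez_r^4\le C$.

Define $\Lambda$ as in (2.2), with $\Gamma_r$ in place of $A_r$. Put $\delta=\min(h_n,\Lambda^{1/(k+1)})$. For $p(x)=\sum a_j(x/r)^j$,

$$\sigma_ra^\top(\Gamma_r+\mathrm{Id})a=\int p^2\chi(x/r)f\,dx+\sigma_r|a|^2,\qquad|a|^2\asymp\frac1r\int_{-r}^rp^2. \tag{5.6}$$

Using the radius $r/2$ in (1.5) shows that $\lambda_n(f)\le C\Lambda$. Conversely, a radius $r\ge2h_n$ in (1.5) can be rounded down to a member of $\mathcal R$, at the cost of a constant factor. A radius $r<2h_n$ gives a value of at least $c\sigma_r\ge ch_n^{k+1}$. Hence $\delta\asymp\delta_n(f)$.

If $r_*$ is a radius attaining $\Lambda$, and $z_*=z_{r_*}$, then

$$\hat\Lambda\le(1+z_*)\Lambda,\qquad\text{so}\qquad\hat\delta^{k-l}\le(1+z_*)\delta^{k-l}. \tag{5.7}$$

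The reverse inequality is where a union bound over $\mathcal R$ would cost a growing factor. To avoid it, write $p=\sum c_jx^j$. The eigenvalues of $\Gamma_r$ are the min–max values of

$$\frac{\int p^2\chi(x/r)f\,dx}{n^{-1/2}\sum_{j\le N}c_j^2r^{2j-b}}.$$

When $r$ is doubled, the numerator does not decrease, and the denominator shrinks by a factor of at least $2^{b-2N}>1$. So each ordered eigenvalue is multiplied by at least $2^{b-2N}$. Let $t_r$ be the number associated with $\Gamma_r$ in Lemma 5.3. Then

$$\sum_{r\in\mathcal R}\frac1{t_r}\le\frac{N+1}{1-2^{2N-b}}.$$

By Lemma 5.3, $V=\Lambda/\hat\Lambda\le4+2\sum_rz_r^2/t_r$. Minkowski's inequality yields $EV^2\le C$.

Next let $h\le h_n$, and let $p$ be a polynomial attaining $\Lambda$. Apply Lemma 5.1(c) with $Q=p^2$ and $I=[-h/2,h/2]$, on which $\chi(x/r_*)=1$. Then apply Lemma 5.1(a). We obtain

$$|T(f)|\le Ch^{k-l}(1+\Lambda/h^{k+1}). \tag{5.8}$$

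On $\{\hat\delta<h_n\}$ we have $\hat T=0$, and we use (5.8) with $h=\hat\delta$. On the complement, $\hat T=\tilde T$. In both cases

$$|\hat T-T(f)|\le\{U+C(1+V)\}\,\hat\delta^{k-l}.$$

Chebyshev's inequality gives honesty, and (5.7) gives the bound on the expected length.

For the risk, use (5.8) with $h=\delta$. On $\{\hat\delta<h_n\}$ we have $\Lambda/\delta^{k+1}\le\max(1,V)$, so the error is at most $C(1+V)\delta^{k-l}$. On the complement it is at most $U(1+z_*)\delta^{k-l}$, by (5.7). Both multipliers have bounded second moments. ∎

### Proof of Theorem 3

Take $g_1$ in (3.1) with $|T(g_1)-T(f)|\ge\omega_n(f)/2$. Put $g=f+\theta(g_1-f)$, where $\theta=(1/2-\tau)^2$. By convexity, the squared Hellinger distance between $g_Y$ and $f_Y$ is at most $\theta/n$. So the two sample laws are within $1/2-\tau$ in total variation.

Under $P_f$, an honest interval therefore contains both $T(f)$ and $T(g)$ with probability at least $1/2-\tau$. Likewise, any estimator errs by at least $|T(g)-T(f)|/2$ with probability at least $1/4$ under one of the two laws. ∎

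### Proof of Theorem 4

Constants may depend on $f$. Put $r=h_n/A$, with $A\ge1$ so large that $\int_{|t|>1/r}|\phi_\varepsilon|^2\le Cn^{-2-2/a}$. Put $\delta=\delta_n^*(f)$ and $h=\eta\delta$, with $\eta\le1/A$ to be chosen. Let $\Pi$ be the projection in $L^2$ on the frequencies $[-1/r,1/r]$, and let

$$\mathcal V=\Big\{v\in C_c^\infty(\mathbb R\setminus\{0\}):\ |v|\le f,\ [v]\le1,\ \int|xv|\le1\Big\}.$$

We claim that $\inf_{v\in\mathcal V}\|\Pi(\psi_h+v)\|_2=0$ when $\eta$ is small. Otherwise, by convexity, there is a real $\Phi=\Pi\Phi\ne0$ with $\int\Phi(\psi_h+v)\ge0$ on $\mathcal V$. We normalize it by a maximal function in the manner of Peetre (1975):

$$\sup_x|\Phi(x)|(1+|x|/r)^{-q-1}=1.$$

Since $h\le r$, we get $-\int\Phi v\le Ch^{k+1}$ for all $v\in\mathcal V$.

Let the supremum be attained at $x_*$, and put $W=1+|x_*|/r$. Since $\Phi=\Phi*(2/r)K(2\,\cdot/r)$, we have $|\Phi'(x)|\le Cr^{-1}(1+|x|/r)^{q+1}$. So $\Phi$ has constant sign, and $|\Phi|\ge W^{q+1}/2$, on $I=[x_*-cr,x_*+cr]$ for some fixed $c\le1$. Lemma 5.1(b) and E3) give

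$$\int_I\min(f,|I|^k)\ge c\min\Big(\int_If,\ |I|^{k+1}\Big)\ge cW^{-q}\delta^{k+1}.$$

Take $v_0$ from Lemma 5.1(d), with $Q=\pm1$ of the sign of $\Phi$ on $I$. Then $v=v_0/W$ lies in $\mathcal V$, and $-\int\Phi v\ge c\delta^{k+1}$. For small $\eta$ this is a contradiction, which proves the claim.

Choose $u=\psi_h+v$ with $\|\Pi u\|_2\le n^{-1-1/a}$. Since $\int(1+|x|)|u|\le C$, we have $\|u*G\|_2\le Cn^{-1-1/a}$. With $L=n^{1/a}$, E1) gives

$$\Big|\int u\Big|\le\|u*G\|_1\le\sqrt{2L}\,\|u*G\|_2+CL^{-a}\le C/n.$$

As $v$ vanishes near $0$, $|T(u)|=|\psi^{(l)}(0)|h^{k-l}$. By E3), this is at least a negative power of $\log n$. Lemma 5.2 finishes the proof. ∎

The next lemma is an elementary relative of the Malgrange preparation theorem.

**Lemma 5.4**: Let $I$ be a compact interval, and let $\Phi\in C^d(I)$ satisfy $s\le\Phi^{(d)}\le2s$ for some $s>0$. Then $\Phi=\theta Q$ on $I$, where $Q$ is a real polynomial of degree $d$ and $\theta$ is a function with $1\le\theta\le2$.

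**Proof:** For $d=0$, take $Q=s$. For $d\ge1$, let $x_1$ minimize $|\Phi|$ on $I$, and write

$$\Phi(x)=\Phi(x_1)+(x-x_1)\Phi_1(x),\qquad\Phi_1(x)=\int_0^1\Phi'(x_1+t(x-x_1))\,dt.$$

Then $s/d\le\Phi_1^{(d-1)}\le2s/d$, so by induction $\Phi_1=\theta_1Q_1$. By the choice of $x_1$, the two summands of $\Phi$ never have opposite signs. Take $Q=\Phi(x_1)+(x-x_1)Q_1$. ∎

### Proof of Theorem 5

Take $n$ so large that $h_n<r_0$. Put $h=\eta\delta_n(f)$, where $\eta\le1$ is a small constant to be chosen. In Steps 1–4, no constant depends on $\eta$. Let

$$\mathcal V=\{v\in C_c^\infty((-r_0,r_0)\setminus\{0\}):\ v\ge-f,\ [v]\le1\}.$$

It suffices to find $v\in\mathcal V$ such that

$$\|\psi_h+v\|_{(-\beta)}\le C\ell_nn^{-1/2}. \tag{5.9}$$

Indeed, put $u=(\psi_h+v)/\ell_n$. By G2), $(\int u)^2\le\int(u*G)^2/f_Y\le C/n$. Lemma 5.2 then gives

$$\omega_n(f)\ge c\,h^{k-l}/\ell_n-Cn^{-1/2}.$$

For $\beta>1/2$ we have $\lambda_n(f)\ge cn^{-1/2}$. Hence $\delta_n(f)\ge cn^{-1/(2k+1)}$ for every $\beta$, and the last term is negligible. This proves (3.2), and (3.3) follows from Theorems 2 and 3.

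If $\beta\le1/2$, take $\eta=1$ and $v=0$. Then (5.9) holds because

$$\|\psi_h\|_{(-\beta)}^2\le h^{2k+2}\int|\hat\psi(ht)|^2(1+t^2)^{-\beta}dt\le C\ell_n^2h^{2k+2\beta+1}.$$

Now let $\beta>1/2$. Suppose that the convex set $\psi_h+\mathcal V$ is at distance more than $\ell_nn^{-1/2}$ from $0$ in $\|\cdot\|_{(-\beta)}$. We shall deduce that $\lambda_n(f)\le Ch^{k+1}$. Since $h^{k+1}\le\eta^{k+1}\lambda_n(f)$, this is impossible for small $\eta$.

By separation, there is a real $\Phi$ with $0<\|\Phi\|_{(\beta)}<\infty$ and

$$\int\Phi(\psi_h+v)\ge\ell_nn^{-1/2}\|\Phi\|_{(\beta)}\qquad(v\in\mathcal V).$$

Since $2N<b$, Sobolev's embedding gives $\Phi\in C^{2N}$. Taking $v=0$ shows that $\Phi$ does not vanish identically on $I_0=[-h/2,h/2]$. Normalize so that $\|\Phi\|_{I_0}=1$. Then $\int\Phi\psi_h\le h^{k+1}$. With $A=n^{1/2}h^{k+1}$, we obtain

$$\ell_n\|\Phi\|_{(\beta)}\le A,\qquad-\int\Phi v\le h^{k+1}\quad(v\in\mathcal V). \tag{5.10}$$

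*Step 1: $\Phi$ is comparable to a polynomial at one scale.* For $h_n\le r\le1$, split $\hat\Phi$ at $|t|=1/r$ and apply the Cauchy–Schwarz inequality.

- For $j\le2N$, the $j$th derivative of the high frequency part is bounded by $CAr^{b-j}$, because $j<b$.
- The derivative of order $2N+2$ of the low frequency part is bounded by

$$C\|\Phi\|_{(\beta)}\Big(\int_{|t|\le1/r}t^{4N+4}(1+t^2)^{-\beta}dt\Big)^{1/2}\le CAr^{b-2N-2}.$$

The second bound uses $b\le2N+2$. In the case of equality, $\ell_n$ absorbs the logarithm. Taking the Taylor polynomial of the low frequency part, we find $P_r$ of degree at most $2N+1$ with

$$r^j\|(\Phi-P_r)^{(j)}\|_{[-r,r]}\le C_1Ar^b\qquad(j\le2N). \tag{5.11}$$

The ratio $\|\Phi\|_{[-r,r]}/(Ar^b)$ is continuous in $r$. It is at most $Cr_0^{-b}$ at $r=r_0$, and at least $\eta^{-k-1}$ at $r=h_n$. Fix a large constant $D$. For small $\eta$ there is then $R\in(h_n,r_0)$ with

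$$S:=\|\Phi\|_{[-R,R]}=DAR^b=Dh^{k+1}/\sigma_R. \tag{5.12}$$

Note that $S\ge1$ and $h\le\eta R$.

By (5.11), on $[-1,1]$ we have $\Phi(Rx)/S=P(x)+E(x)$. Here $P=\sum_{j\le2N+1}p_jx^j$, and $|E^{(j)}|\le C_1/D$ for $j\le2N$. Put $e=2^{-2N-4}$ and $c_1=e/(2N+1)$. We require $C_1/D\le c_1/6$.

Suppose that $|p_j|<c_1$ for all $j\le2N$. Then $\Phi(Rx)/S$ is within $2e$ of $p_{2N+1}x^{2N+1}$, so $|p_{2N+1}|\ge1/2$. Hence $\Phi\le-2eS$ on one of the intervals $J=\pm[R/2,R]$. Taking $v=\psi_J$ in (5.10) gives $cR^{k+1}\le h^{k+1}$, which is false for small $\eta$.

So $|P^{(d)}(0)|\ge c_1$ for some $d\le2N$. Since $\|P\|_{[-1,1]}\le2$, there is $c_2>0$ such that $|P^{(d)}(x)-P^{(d)}(0)|\le c_1/6$ for $|x|\le c_2$. Put $\rho=c_2R$ and $I=[-\rho,\rho]$. On $I$, $\Phi^{(d)}$ has constant sign and varies by a factor of at most $2$. Lemma 5.4, applied to $\Phi$ or $-\Phi$, gives

$$\Phi=\theta Q\ \text{ on }I,\qquad1\le\theta\le2,\qquad\deg Q=d\le2N.$$

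For small $\eta$ we have $I_0\subset I$. Therefore

$$\|Q\|_{I_0}\ge\tfrac12,\qquad\sigma_R\|Q\|_I\le Dh^{k+1}. \tag{5.13}$$

*Step 2: $Q$ is small where $f$ has mass, and nearly nonnegative.* Lemma 5.1(d) and (5.10) give $\int_I|Q|\min(f,|I|^k)\le Ch^{k+1}$. If $\|f\|_I\ge C_0|I|^k$, Lemma 5.1(b) makes the left side at least $c\rho^{k+1}$. This is impossible for small $\eta$. So $f\le C_0\min(f,|I|^k)$ on $I$, and

$$\int_I|Q|f\le Ch^{k+1}. \tag{5.14}$$

Suppose that $Q\le0$ on an interval $J\subset I$. Take a subinterval $J'$ from (P), and use $v=\psi_{J'}$ in (5.10). This gives

$$|J|^{k+1}\|Q\|_J\le Ch^{k+1}. \tag{5.15}$$

*Step 3: moving the roots off the real line.* Define $w(x)>0$ by

$$w(x)^{k+1}\|Q\|_{[x-w(x),\,x+w(x)]}=h^{k+1}.$$

The function $w$ is $1$-Lipschitz. Indeed, if $w(y)>w(x)+|x-y|$, the interval around $y$ would contain the interval around $x$ and be longer, which contradicts the definition. By (5.1) and (5.13),

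$$\min\{w(x)/\rho,1\}^{k+1+d}\le C(h/\rho)^{k+1}\qquad(x\in I).$$

So $\sup_Iw/\rho$ is as small as we wish when $\eta$ is small.

Write $Q=Q_0\prod_{j\le d}(x-z_j)$, and put $Q^*(x)=|Q_0|\prod_j(|x-z_j|+w(x))$. The interval $[x-w(x),x+w(x)]$ contains a point at distance at least $w(x)/(d+1)$ from every $z_j$. Hence

$$Q^*(x)\asymp\|Q\|_{[x-w(x),\,x+w(x)]}=(h/w(x))^{k+1}. \tag{5.16}$$

It follows that $Q^*(0)\ge c$: use (5.13) if $w(0)\ge h/2$, and the last expression otherwise. It also follows that $Q^*\le C\|Q\|_I$ on $I'=[-\rho/4,\rho/4]$.

We next show that

$$\int_{I'}Q^*f\le Ch^{k+1}. \tag{5.17}$$

Where $|x-z_j|\ge w(x)/2$ for all $j$, we have $Q^*\le3^d|Q|$, and (5.14) applies. Otherwise $x$ lies in one of the sets $E_j=\{x\in I':|x-z_j|<w(x)/2\}$.

Suppose that $E_j$ is nonempty, and put $\xi=\operatorname{Re}z_j$. On $E_j$ the Lipschitz property gives $w(x)/2\le w(\xi)\le3w(x)/2$. Thus $E_j\subset J=[\xi-w(\xi),\xi+w(\xi)]\subset I$. By (5.16), $Q^*\le C\|Q\|_J$ on $E_j$. Lemma 5.1(c), the definition of $w(\xi)$ and (5.14) now give

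$$\int_{E_j}Q^*f\le C|J|\,\|Q\|_J\|f\|_J\le C|J|^{k+1}\|Q\|_J+C\int_J|Q|f\le Ch^{k+1}.$$

This proves (5.17).

*Step 4: pairing the roots.* Let $z$ be an endpoint of an interval $J\subset I$ on which $Q\le0$. Then

$$|J|\le Cw(z). \tag{5.18}$$

Indeed, if $|J|>w(z)$, then (5.1) gives $|J|^{k+1}\|Q\|_J\ge c(|J|/w(z))^{k+1}h^{k+1}$, and we apply (5.15).

Pair each nonreal root with its conjugate. Pair equal real roots with each other as far as possible. What remains is one copy of each point at which $Q$ changes sign. Each such point is an endpoint of exactly one maximal interval on which $Q\le0$. If the point lies in $[-\rho/2,\rho/2]$, then (5.18) shows that, for small $\eta$, this interval lies in the interior of $I$. In that case we pair its two endpoints. There are at most $N$ pairs in all.

An unpaired root $z$ has $|z|>\rho/2$. Its factor in $Q^*$ is therefore comparable to the constant $|z|$ on $I'$. For a pair $(z,z')$, put

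$$\zeta=\operatorname{Re}z+i\{|\operatorname{Im}z|+w(\operatorname{Re}z)\}.$$

By the Lipschitz property, $|x-z|+w(x)\asymp|x-\zeta|$ for real $x$. The same holds for $z'$. This is clear for conjugate or equal roots. For paired sign changes it follows from (5.18), applied at both endpoints. Consequently

$$\frac{Q^*(x)}{Q^*(0)}\asymp\prod_{\text{pairs}}\Big|1-\frac x\zeta\Big|^2\qquad(x\in I').$$

The real polynomial $p(x)=\operatorname{Re}\prod(1-x/\zeta)$ has degree at most $N$ and $p(0)=1$. It satisfies $p^2\le CQ^*$ on $I'$. Use this $p$ and $r=\rho/4$ in (1.5). By (5.17) and (5.13),

$$\lambda_n(f)\le C\int_{I'}Q^*f+C\sigma_R\|Q\|_I\le Ch^{k+1}.$$

This is the required contradiction, so (5.9) holds. ∎

### Proof of Theorem 6

Constants may depend on $f$. Let $u\in C_c^\infty(-r_0,r_0)$. Multiplication by a fixed test function is bounded in $\|\cdot\|_{(-\beta)}$, so $\|xu\|_{(-\beta)}\le C\|u\|_{(-\beta)}$. By duality, for any smooth $\varphi$,

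$$|u*\varphi(y)|\le C\|u\|_{(-\beta)}\max_{j\le\lceil\beta\rceil}\ \sup_{|x|\le2r_0}|\varphi^{(j)}(y-x)|. \tag{5.19}$$

(i), (ii) To simplify notation, let the error have unit scale. In both cases $f_Y(0)>0$, so we may choose $r_0$ with $f_Y\ge c$ on $[-2r_0,2r_0]$. Write the error density as $g_0+g_1$, where $g_0$ is its product with $\chi(\cdot/r_0)$.

Since $|\hat g_0(t)|\le C(1+|t|)^{-\beta}$, we have $\|u*g_0\|_2\le C\|u\|_{(-\beta)}$. Also $u*g_0$ is supported in $[-2r_0,2r_0]$. This controls the contribution of $g_0$.

The function $g_1$ is smooth, and (5.19) gives

$$|u*g_1(y)|\le C\|u\|_{(-\beta)}(1+|y|)^\beta e^{-|y|}.$$

On the support of $u*g_1$ we have $f_Y(y)\ge c(1+|y|)^{-1}e^{-|y|}$. In case (i) this holds on the whole line. In case (ii) the support lies in $[-r_0,\infty)$, and $f$ has mass to the left of $-2r_0$. So $\int(u*g_1)^2/f_Y\le C\|u\|_{(-\beta)}^2$.

(iii) Take $r_0=1$, and put $u_0=u*sK(s\,\cdot)$. Fix $s$ so large that the assumptions on $\phi_\varepsilon$ apply for $|t|\ge s/4$. By (5.19), $|u_0|\le C\|u\|_{(-\beta)}f_0$. Hence

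$$\int(u_0*G)^2/f_Y\le C\|u\|_{(-\beta)}^2\int f_0*G.$$

The remainder $(u-u_0)*G$ has Fourier transform $\hat u(t)\{1-\chi(t/s)\}\phi_\varepsilon(-t)$. Apply Plancherel's identity to this function and to its derivative. We get

$$\int(1+y^2)\{(u-u_0)*G\}^2dy\le C(\|u\|_{(-\beta)}^2+\|xu\|_{(-\beta)}^2).$$

Since $f_Y\ge cf_0*G\ge cf_0$, G2) follows. ∎
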